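# The Exact Precision Limit and the Optimal Sketch Sizes of Sequential Least-Squares Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential least-squares estimators with fast randomized sketching (SLSE-FRS) spend a few preconditioned iterations on each of several nested sketched subproblems. We ask how much precision a given schedule of sketches can deliver when the solver is free, and we answer exactly for Haar sketches of an arbitrary design in the proportional limit. Every schedule, nested or not, is worth one exactly solved sketch, whose size is given by a linear recursion. No affine-invariant solver does better, and an explicit solver attains the bound. For nested schedules, this solver is a heavy-ball iteration with closed-form parameters. With $d$ features and a Hessian sketch of size $r$, the best nested schedule takes one step per intermediate subproblem and enlarges the sketch by about $\sqrt{r/d}$ each time. For tall problems, the number of passes of a nested schedule times its relative prediction error is at least $(\sqrt r+\sqrt d)/(\sqrt r-\sqrt d)$, and this constant is sharp.

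**Keywords:** least-squares estimation, randomized sketching, Iterative-Sketching, lower bounds, free probability

**MSC codes:** 65F10, 65F20, 62J05, 68W20

## 1 Introduction

Consider the linear statistical model
$$Y=X\beta+\zeta,$$
where $X\in\mathbb R^{N\times d}$ has full column rank and $\zeta$ has mean zero and covariance $\sigma^2I_N$. The ordinary least-squares (OLS) estimator $\hat\beta$ has expected prediction error $\sigma^2d$. We measure any other estimator $\beta_T$ by its relative prediction efficiency
$$\mathrm{PE}=\frac{\mathbb E\|X(\beta_T-\beta)\|^2}{\sigma^2d}.$$

The limits of the two classical randomized approaches are well understood. *Sketch-and-Solve* with an orthogonal sketch of size $m$ has $\mathrm{PE}\sim(N-d)/(m-d)$, as shown by Dobriban and Liu [3]. *Iterative-Sketching* [4, 5] combines full gradients with a Hessian sketch of size $r$. Lacotte and Pilanci [6] found its best rate among methods that move in the span of the preconditioned gradients. That rate is $\rho(N)$, where
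$$\rho(m)=\frac{d\,(m-r)}{r\,(m-d)}.\tag{1}$$

Chen, Xie and Yang [1] combine the two approaches. Their SLSE-FRS framework rotates the data once and extracts nested subproblems of increasing size. It runs an inner solver for a few steps on each, and finishes on the full problem. They use the momentum iterative Hessian sketch (M-IHS) as the inner solver, and the sequel [2] uses preconditioned conjugate gradients (PCG). Both papers prove upper bounds for their solver, and both leave the choice of sketch sizes open.

Since the framework accepts any inner solver, it raises a question about the sketches themselves:

> *How much precision is contained in a given schedule of sketched subproblems, whichever solver is used?*

Two difficulties arise. The first is that the Hessians of different subproblems do not commute. The error is therefore not a polynomial in one matrix, and the orthogonal-polynomial method of [6] does not apply. The second is that the subproblems share rows. A solver may use old gradients both to estimate $\beta$ and to improve its preconditioner, and a lower bound must account for both uses.

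### 1.1 Contributions

First, we assign an *effective sketch size* $M_T$ to every schedule and prove that the best limiting PE of an affine-invariant solver is $(N-d)/(M_T-d)$. The lower bound holds at finite size. It allows nonlinear and randomized solvers with unlimited memory and several gradient evaluations per round. If round $t$ uses a nested subproblem of size $m_t$, then
$$\frac1{M_t}=\frac{\rho(m_t)}{M_{t-1}}+\frac{1-\rho(m_t)}{m_t},\qquad M_0=r.\tag{2}$$

Second, we attain the bound for every schedule. In the nested case, M-IHS does so with one gradient per round, provided that it uses the parameters of Section 3 and keeps its momentum when the subproblem changes.

Third, we solve the sketch-size problem of [1, 2] in this model. We obtain a recurrence for the optimal sizes and, for tall problems, the complete trade-off between work and precision.

Finally, we bound what can be gained by abandoning invariance. For tall problems, it is worth at most $d$ additional rows in the Hessian sketch.

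### 1.2 Additional related work

Besides [6], the closest work is Iterative Double Sketching by Wang, Ouyang and Xu [7]. They compute the limiting error of one particular iteration under Gaussian sketching and use it to select geometrically growing sketches. Here the optimization is over the solver as well. Growing samples also appear in [11], and a multilevel form of Sketch-and-Solve is studied in [12].

Exact limits of first-order estimation are known for Gaussian designs with *known* covariance [8, 9], and [10] treats streams of fresh mini-batches. In our problem the Hessian is unknown, and the cost of learning it produces the dependence on $r$.

The proofs borrow three ideas. Wishart conditioning was used for gradient lower bounds in [14]. The triangular factorization of our posterior comes from the theory of monotone missing data [15]. Orthogonal increments play a similar role in [9].

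### 1.3 Organization

Section 2 defines the model and the effective sketch size. Section 3 gives the solvers, and Section 4 states the theorems. Section 5 evaluates the formulas for the parameters of [1], and Section 6 concludes. The proofs are in the Appendix.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e$ for the last coordinate vector of $\mathbb R^{d+1}$. The Wishart law of order $p$ with $\nu$ degrees of freedom and scale $\Sigma$ is $\mathcal W_p(\nu,\Sigma)$. Expectations include the noise, the sketch and the solver's randomness. We assume that $Y\notin\operatorname{range}(X)$ almost surely.

## 2 The framework

Let $S_0$ be a Haar-distributed $N\times N$ orthogonal matrix, independent of $\zeta$. Split the rows of $S_0[X,Y]$ into blocks $Z_a=[X_a,Y_a]$ with $N_a$ rows, $a=0,\dots,J$, and put
$$G_a=Z_a^\top Z_a,\qquad f_a(u)=\tfrac12\|Y_a-X_au\|^2.$$
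Block $0$ has $N_0=r\ge d+2$ rows and supplies the Hessian sketch $\hat H=X_0^\top X_0$. This differs from [1], where the Hessian sketch is drawn separately.

A *schedule* is a sequence of sets $B_1,\dots,B_T\subseteq\{0,\dots,J\}$, each containing $0$. The subproblem of round $t$ consists of the blocks in $B_t$ and has size $m_t=\sum_{a\in B_t}N_a$. The schedule is *nested* if $B_1\subseteq\dots\subseteq B_T$. Several iterations on one subproblem correspond to repeating a set.

**Definition 2.1.** A *solver of width $k$* is given $G_0$ and an independent random seed. In round $t$ it chooses a subspace $V_{t-1}\subseteq\mathbb R^{d+1}$ containing its earlier choices, and receives $G_az$ for all $a\in B_t$ and $z\in V_{t-1}$. After round $T$ it returns $\beta_T$. All choices are measurable functions of the information received so far. The space $V_T=V_{T-1}+\operatorname{span}\{(-\beta_T,1)\}$ must have dimension at most $k$.

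The query $z=(-u,1)$ yields $\nabla f_a(u)$ and $f_a(u)$, and $z=(v,0)$ yields a Hessian-vector product. One query per round gives width at most $T+1$.

**Definition 2.2.** A solver is *invariant* if, for every data set and every
$$A=\begin{pmatrix}\Phi&v\\0&c\end{pmatrix},\qquad \Phi\in\mathbb R^{d\times d}\text{ invertible},\quad c>0,$$
its output on the blocks $Z_aA$ has the law of $\Phi^{-1}(c\beta_T+v)$, where $\beta_T$ is its output on the blocks $Z_a$.

Thus an invariant solver does not depend on how the model is parametrized. M-IHS and PCG, with or without restarts, are invariant when they are preconditioned by $\hat H$ and started at the minimizer of $f_0$.

For $0\le s\le t$, let
$$\mathcal A_{s,t}=\{0\}\cup B_{s+1}\cup\dots\cup B_t,\qquad n_{s,t}=\sum_{a\in\mathcal A_{s,t}}N_a.$$
So $n_{s,t}$ counts the distinct rows used after round $s$ and up to round $t$, with $n_{t,t}=r$.

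**Definition 2.3.** Define $\Delta_0,\dots,\Delta_T$ by
$$\sum_{s=0}^t\frac{n_{s,t}}{n_{s,t}-d}\,\Delta_s=1,\qquad t=0,\dots,T,\tag{3}$$
and put $\theta_t=\Delta_0+\dots+\Delta_t$. The *effective sketch size* after round $t$ is $M_t=d/(1-\theta_t)$.

The coefficients in (3) are nonincreasing in $t$ and at least $N/(N-d)$. Subtracting consecutive equations gives $\Delta_t\ge0$ by induction. Hence $r=M_0\le\dots\le M_T\le N$.

For a nested schedule, $n_{s,t}=m_t$ whenever $s<t$, and (3) becomes
$$\theta_t=\theta_0+\rho(m_t)\,\theta_{t-1},\qquad\theta_0=1-d/r.\tag{4}$$
This map has the fixed point $1-d/m_t$, which gives (2). In particular, $M_t\le m_t$.

## 3 An optimal solver

For nested schedules, only the parameters of M-IHS need to change.

**Algorithm 1** (nested schedule $m_1\le\dots\le m_T$).

1. Set $\beta_{-1}=\beta_0=\hat H^{-1}X_0^\top Y_0$ and $\theta_0=1-d/r$.
2. For $t=1,\dots,T$, compute $\theta_t$ from (4) and set
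$$\mu_t=\frac{\theta_0\theta_{t-1}}{\theta_t}\cdot\frac{r-d}{m_t-d},\qquad \eta_t=\frac{\theta_{t-1}-\theta_0}{\theta_t},$$
$$\beta_t=\beta_{t-1}-\mu_t\hat H^{-1}\sum_{a\in B_t}\nabla f_a(\beta_{t-1})+\eta_t(\beta_{t-1}-\beta_{t-2}).$$
3. Return $\beta_T$.

Once $\hat H$ is factored, round $t$ costs $4m_td+O(m_t+d^2)$ FLOPs. The parameters depend neither on $\sigma$ nor on future sketch sizes.

A general schedule needs a longer recurrence. Define lower triangular matrices, indexed by $0\le s\le t\le T$, by
$$F_{ts}=\frac{n_{s,t}}{n_{s,t}-d},\qquad (K_a)_{ts}=\frac{d\,\mathbf 1\{a\in\mathcal A_{s,t}\}}{n_{s,t}-d},\qquad E_a=K_a(F-K_a)^{-1}.$$
The diagonal entries of $F-K_a$ are at least $1$, so the inverse exists. These matrices act on sequences of vectors through the time index.

**Algorithm 2** (any schedule).

1. For $t=0,\dots,T$, determine $\gamma_t\in\mathbb R^d$ from
$$\sum_{a=0}^J\sum_{s=0}^t(E_a)_{ts}\nabla f_a(\gamma_s)=0.$$
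2. Return $\beta_T=\theta_T^{-1}\sum_{t=0}^T(F^{-1}\gamma)_t$.

Suppose that block $a\ne0$ was last used in round $\tau\le t$, with $\tau=0$ if it is unused. Row $t$ of $K_a$, and hence of $E_a$, is supported on $s<\tau$. All required gradients of that block are therefore available from round $\tau$. The unknown $\gamma_t$ appears only in $\nabla f_0(\gamma_t)$, with coefficient $d/(r-d)$, so each step is one solve with $\hat H$. By (3), $\beta_T$ is an affine combination of the $\gamma_t$. Both algorithms are invariant and have width at most $T+1$.

## 4 The precision limit and the optimal sketch sizes

We begin with a lower bound that holds at every size.

**Theorem 4.1.** *For any schedule and any $X,\beta,\sigma$, every invariant solver of width $k<d$ satisfies*
$$\mathrm{PE}\ \ge\ \frac{N-d-1}{\lambda^{-(T+1)}M_T-d},\qquad\lambda=\frac{1-k/d}{1+(J+2)k/(r-d)}.$$

By the *proportional limit* we mean that the schedule is fixed, $d\to\infty$, and $N_a/d\to\alpha_a\in(0,\infty)$ with $\alpha_0>1$. In this limit $\lambda\to1$ whenever $k=o(d)$, and the bound is attained.

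**Theorem 4.2.** *In the proportional limit, uniformly in $X,\beta,\sigma$, Algorithm 2 satisfies*
$$\mathrm{PE}=\frac{N-d}{M_T-d}+o(1).$$
*For a nested schedule, so does Algorithm 1.*

Consequently, line searches, quasi-Newton updates and block Krylov steps of total width $o(d)$ cannot improve on Algorithm 1. Since that algorithm does not depend on $T$, it is optimal after every round. When $m_t\equiv N$, formula (2) gives $1/M_T-1/N=\rho(N)^T(1/r-1/N)$. The rate of [6] is thus the special case of a constant schedule.

**Remark 4.3.** If $X$ has independent $\mathcal N(0,\Sigma)$ rows and $\zeta$ is independent Gaussian noise, then $S_0[X,Y]$ has the same law for every orthogonal $S_0$ independent of the data. Both theorems then hold, with the expectation including $X$, for the randomized Hadamard rotation as well. The test problems in [1, 2] are of this type.

We now optimize over nested schedules. We treat the sizes as real numbers and measure the iteration cost by the work $W=\sum_tm_t$. The initial rotation is common to all schedules and is not counted.

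**Theorem 4.4.** *Fix $T$ and a bound on $W$. Let $r\le m_1\le\dots\le m_T\le N$ maximize $M_T$. Whenever $r<m_t$ and $m_{t+1}<N$,*
$$(m_{t+1}-r)(m_{t+1}-d)=\frac rd\,\frac{\theta_t}{\theta_{t-1}}\,(m_t-d)^2.\tag{5}$$
*In particular, $m_{t+1}-d>\sqrt{r/d}\,(m_t-d)$, so no size strictly between $r$ and $N$ is used twice.*

In the notation of [1], the optimal inner iteration counts are therefore $a_i=1$. By (4) and (5), the first intermediate size determines all the others. For tall problems the optimum has a closed form.

**Theorem 4.5.** *Fix $\eta=d/r\in(0,1)$ and a number of passes $w>0$. Put*
$$\kappa=\frac{1+\sqrt\eta}{1-\sqrt\eta},\qquad s=\max\Big\{0,\Big\lceil w-\frac1{1-\sqrt\eta}\Big\rceil\Big\}.$$
*As $N/d\to\infty$, the minimum of $(N-d)/(M_T-d)$ over all $T$ and all nested schedules with $W\le wN$ tends to*
$$\mathcal P_\eta(w)=1-\eta^s+\frac{\kappa\,\eta^s}{w-s}.\tag{6}$$
*Moreover, $w\,\mathcal P_\eta(w)\ge\kappa$, with equality for $w\le1/(1-\sqrt\eta)$.*

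In the limit, the optimal sizes grow by the factor $\eta^{-1/2}$ up to $(w-s)(1-\sqrt\eta)N$, and are followed by $s$ full-scale rounds. The two-stage design of [1] thus emerges from the optimization. The constant $\kappa$ is the limiting condition number of an $r\times d$ Gaussian matrix. Theorem 4.5 concerns nested schedules only, and does not restrict streaming methods such as [13].

The last theorem covers solvers with arbitrary starting points, regularization or preferred coordinates.

**Theorem 4.6.** *Let $M_T^+$ be the effective sketch size computed with $N_0=r+d$ and the other block sizes unchanged. Under Gaussian noise, in the proportional limit, every solver of width $o(d)$, invariant or not, satisfies*
$$\sup_{X,\beta,\sigma}\mathrm{PE}\ \ge\ \frac{(\sqrt N-\sqrt d)^2}{M_T^+-d}-o(1).$$
*For nested schedules with $W\le wN$ and fixed $r/d$, the lower limit of this fraction as $N/d\to\infty$ is at least $\mathcal P_{d/(r+d)}(w)$.*

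## 5 Numerical illustration

The numbers in this section are evaluations of the formulas, not simulations. We take $r=6d$ as in [1, 2], so that $\kappa\approx2.38$ and the optimal growth factor is $\sqrt6\approx2.45$.

Consider doubling the sketch size from $8d$ up to $N/2$, with $a$ rounds per size, followed by $s$ full-scale rounds. As $N/d\to\infty$, this takes $w=a+s$ passes. Summing the geometric series in (2) shows that the best solver has $\mathrm{PE}-1\to\eta^s/(1-2\eta^a)$.

**Table 1.** The smallest limiting value of $\mathrm{PE}-1$ for $r=6d$.

| Schedule | $w=1$ | $w=2$ | $w=3$ | $w=4$ |
|---|---|---|---|---|
| Doubling, $a=3$ (as in [2]) | – | – | 1.009 | 0.168 |
| Doubling, $a=2$ (as in [1]) | – | 1.059 | 0.176 | 0.0294 |
| Doubling, $a=1$ | 1.500 | 0.250 | 0.0417 | 0.00694 |
| Optimal, from (6) | 1.380 | 0.230 | 0.0383 | 0.00639 |

At equal work, two rounds per subproblem leave about $4.6$ times the optimal excess error, and three rounds leave about $26$ times. Doubling with one round is within $9\%$ of the optimum at these budgets.

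This does not contradict the timings that led [1] to recommend two or three rounds. Those tests use a small noise level to force many iterations, whereas the PE of an invariant solver does not depend on $\sigma$.

## 6 Conclusions

A schedule of sketched subproblems is worth one exactly solved sketch of size $M_T$, given by (3). For nested schedules, a heavy-ball iteration attains this precision, and the best sketch sizes follow from (2).

Three questions remain open. We have not proved that the same limit holds for Hadamard or sparse sketches of an arbitrary fixed design. Theorem 4.2 gives no rate of convergence in $d$. Finally, the exact limit for non-invariant solvers is only bracketed by Theorems 4.2 and 4.6.

## References

[1] G.-Y. Chen, D.-Y. Xie and X. Yang. Sequential least-squares estimators with fast randomized sketching for linear statistical models. arXiv:2509.06856, 2025.

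[2] G.-Y. Chen, D.-Y. Xie, X. Yang and Z.-H. Zheng. Sequential preconditioned conjugate gradient method for linear statistical models. arXiv:2607.25272, 2026.

[3] E. Dobriban and S. Liu. Asymptotics for sketching in least squares regression. *NeurIPS*, 2019.

[4] M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *J. Mach. Learn. Res.* 17, 2016.

[5] I. K. Ozaslan, M. Pilanci and O. Arikan. Iterative Hessian sketch with momentum. *ICASSP*, 2019.

[6] J. Lacotte and M. Pilanci. Optimal randomized first-order methods for least-squares problems. *ICML*, 2020.

[7] R. Wang, Y. Ouyang and W. Xu. Iterative double sketching for faster least-squares optimization. *ICML*, 2022.

[8] M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[9] A. Montanari and Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101, 2022.

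[10] A. Manoel, F. Krzakala, E. W. Tramel and L. Zdeborová. Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705, 2017.

[11] M. P. Friedlander and M. Schmidt. Hybrid deterministic-stochastic methods for data fitting. *SIAM J. Sci. Comput.* 34, 2012.

[12] I.-B. Haas, M. B. Giles and Y. Nakatsukasa. A multilevel sketch-and-solve method for overdetermined least squares problems. arXiv:2605.25809, 2026.

[13] R. Frostig, R. Ge, S. M. Kakade and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

[14] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[15] C. Liu. Bartlett's decomposition of the posterior distribution of the covariance for normal monotone ignorable missing data. *J. Multivariate Anal.* 46, 1993.

[16] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

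[17] B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264, 2006.

[18] A. Nica and R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.

[19] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.

[20] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.

## A Appendix

### A.1 Reduction to Gaussian data

Let $\beta_T^\circ$ be the solver's output when all blocks $Z_a$ have independent standard Gaussian entries.

**Lemma A.1.** *Every invariant solver has $\mathrm{PE}=\frac{N-d-1}{d}\,\mathbb E\|\beta_T^\circ\|^2$.*

*Proof.* Put $H=X^\top X$ and $\mathrm{RSS}=\|Y-X\hat\beta\|^2$. Then
$$[X,Y]=Q\begin{pmatrix}H^{1/2}&H^{1/2}\hat\beta\\0&\sqrt{\mathrm{RSS}}\end{pmatrix},\qquad Q^\top Q=I_{d+1}.$$
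The frame $S_0Q$ is uniformly distributed and independent of $[X,Y]$. Let $u$ be the output on $S_0Q$. By invariance, the law of $u$ is rotation invariant, and we may write
$$\beta_T=\hat\beta+\sqrt{\mathrm{RSS}}\,H^{-1/2}u.$$
Since $\mathbb E\,\mathrm{RSS}=\sigma^2(N-d)$, we get $d\cdot\mathrm{PE}=d+(N-d)\,\mathbb E\|u\|^2$.

Now let $[X,Y]$ be standard Gaussian, so that $S_0[X,Y]$ is too. Then $\mathrm{RSS}$ is independent of $H$, and $\mathbb EH^{-1}=I_d/(N-d-1)$. The same representation gives
$$\mathbb E\|\beta_T^\circ\|^2=\frac{d+(N-d)\,\mathbb E\|u\|^2}{N-d-1}.\qquad\square$$

### A.2 Proof of Theorem 4.1

We first bound the progress of any solver under a Wishart prior.

**Lemma A.2.** *Let $\Theta\sim\mathcal W_{d+1}(r+1,\Psi_0^{-1})$ for a fixed $\Psi_0\succ0$, and put $\Gamma=\Theta^{-1}$. Given $\Theta$, let $Z_1,\dots,Z_J$ have independent $\mathcal N(0,\Gamma)$ rows. Consider a solver of width $k<d$ whose initial information is independent of $(\Theta,Z_1,\dots,Z_J)$. Define*
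$$\vartheta_t=\max_{0\ne z\in V_t}\frac{(e^\top z)^2}{(z^\top\Gamma z)(e^\top\Theta e)}\in[0,1],$$
*with $\vartheta_t=0$ if $V_t=\{0\}$. Then $\mathbb E(1-\vartheta_T)\ge\lambda^{T+1}d/M_T$.*

*Proof.* Condition on the initial information and fix $t\in\{0,\dots,T\}$. Put $k_s=\dim V_s$, $k_{-1}=0$ and $\vartheta_{-1}=0$.

*Step 1: the posterior.* For each block $a\ge1$ used in a round, and each $z$ in a basis of the queried space, record first $Z_az$ and then $Z_a^\top(Z_az)$. Let $\mathcal F_t$ be the record of the first $t$ rounds. It determines $V_0,\dots,V_t$.

Every recorded number is a linear functional of $(Z_1,\dots,Z_J)$ that is determined by the earlier record. Conditioning a density on a linear functional restricts it to a level set. By induction, the law of $(\Theta,Z_1,\dots,Z_J)$ given $\mathcal F_t$ is the joint density restricted to the affine set of data consistent with the record, and then normalized.

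Let $U_a$ be the last subspace queried on block $a$, with $U_a=\{0\}$ if there is none. Let $\Pi_a$ be the orthogonal projector onto $Z_aU_a$, and let $j_a\le k$ be its rank. The record fixes $\Pi_aZ_a$ and requires $(I-\Pi_a)Z_a$ to vanish on $U_a$. After a rotation of the rows, $j_a$ rows are therefore known and the other $N_a-j_a$ range freely over $U_a^\perp$.

The integral of the $\mathcal N(0,\Gamma)$ density over $U_a^\perp$ is proportional to $\det(\Gamma|_{U_a})^{-1/2}$, where $\Gamma|_{U_a}$ is the restricted quadratic form. Hence the posterior density of $\Theta$ is proportional to
$$\det(\Theta)^{(r-d-1+j)/2}\exp\big(-\tfrac12\operatorname{tr}\Psi\Theta\big)\prod_{a=1}^J\det(\Gamma|_{U_a})^{-(N_a-j_a)/2},\tag{7}$$
where $j=\sum_aj_a\le Jk$ and $\Psi=\Psi_0+\sum_aZ_a^\top\Pi_aZ_a$.

*Step 2: factorization.* By Gram–Schmidt, choose $P$ with $P^\top\Psi P=I$ whose first $k_s$ columns span $V_s$ for every $s\le t$. Write $\Theta=P\Lambda\Lambda^\top P^\top$, where $\Lambda$ is upper triangular with positive diagonal. The Jacobian is proportional to $\prod_\ell\Lambda_{\ell\ell}^\ell$. Moreover,
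$$\operatorname{tr}\Psi\Theta=\sum_{i\le\ell}\Lambda_{i\ell}^2,\qquad\det(\Gamma|_{U_a})^{-1/2}\propto\prod_{\ell\le\dim U_a}\Lambda_{\ell\ell}.$$
Under (7), the entries of $\Lambda$ are thus independent. Those above the diagonal are standard Gaussian, and $\Lambda_{\ell\ell}^2\sim\chi^2_{\nu_\ell}$ with
$$\nu_\ell=r-d+\ell+j+\sum_{a:\,\dim U_a\ge\ell}(N_a-j_a).$$
If $k_{s-1}<\ell\le k_s$, every block in this sum was used after round $s$. For such $\ell$,
$$\nu_\ell\le n_{s,t}-d+(J+1)k.\tag{8}$$

Put $h=P^\top e$ and $c=\Lambda^\top h$. The columns of $P\Lambda$ are orthonormal for the form $\Gamma$, and the first $k_s$ of them span $V_s$. Therefore
$$e^\top\Theta e=\|c\|^2,\qquad\vartheta_s=\frac{\sum_{\ell\le k_s}c_\ell^2}{\|c\|^2},\qquad\mathbb E_tc_\ell^2=\nu_\ell h_\ell^2+\sum_{i<\ell}h_i^2,$$
where $\mathbb E_t$ is the expectation under (7). Let $q=\sum_{i\le k_t}h_i^2$. Using (8) and $n_{s,t}\ge r$, we obtain
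$$\sum_{\ell>k_t}\mathbb E_tc_\ell^2\ge(d-k)q,\qquad\sum_{s=0}^t\ \sum_{k_{s-1}<\ell\le k_s}\frac{\mathbb E_tc_\ell^2}{n_{s,t}-d}\le\Big(1+\frac{(J+2)k}{r-d}\Big)q.$$
Write $b_s=d/(n_{s,t}-d)$. Eliminating $q$ gives
$$\mathbb E_t\big[(e^\top\Theta e)\,\Xi\big]\ge0,\qquad\Xi=1-\vartheta_t-\lambda\sum_{s=0}^tb_s(\vartheta_s-\vartheta_{s-1}).\tag{9}$$

*Step 3: removing the weight.* With the subspaces and exponents held fixed, Step 2 is valid for every $\Psi\succ0$ in (7). Also, $\Xi$ is a bounded function of $\Theta$ that does not involve $\Psi$. Replacing $\Psi$ by $\Psi+2x\,ee^\top$ in (9) therefore gives
$$\mathbb E_t\big[(e^\top\Theta e)\exp(-x\,e^\top\Theta e)\,\Xi\big]\ge0\qquad(x\ge0).$$
Integrating over $x\in(0,\infty)$ yields $\mathbb E_t\Xi\ge0$, and hence $\mathbb E\,\Xi\ge0$.

*Step 4: comparison.* Let $\epsilon_s=\mathbb E(1-\vartheta_s)$. Summation by parts and $\lambda\le1$ turn $\mathbb E\,\Xi\ge0$ into
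$$(1+b_t)\,\epsilon_t\ge\lambda\Big[b_0+\sum_{s<t}(b_{s+1}-b_s)\,\epsilon_s\Big].$$
Here $b_{s+1}\ge b_s$, because $n_{s,t}$ is nonincreasing in $s$. By (3), the numbers $1-\theta_s=d/M_s$ satisfy the same relation with equality and with $\lambda=1$. Induction on $t$ gives $\epsilon_t\ge\lambda^{t+1}d/M_t$. $\square$

*Proof of Theorem 4.1.* Take standard Gaussian blocks and let $\tilde\beta$ minimize $f_0$. The variables
$$\hat H\sim\mathcal W_d(r,I),\qquad\xi=\hat H^{1/2}\tilde\beta\sim\mathcal N(0,I_d),\qquad\psi_0=\|Y_0-X_0\tilde\beta\|^2\sim\chi^2_{r-d}$$
are independent. Add an independent $\chi^2_{d+1}$ variable to $\psi_0$ to obtain $\psi\sim\chi^2_{r+1}$, and define
$$A^{-1}=\begin{pmatrix}\hat H^{1/2}&\xi\\0&\sqrt\psi\end{pmatrix},\qquad\Theta=A^{-1}A^{-\top}=\begin{pmatrix}\hat H+\xi\xi^\top&\sqrt\psi\,\xi\\\sqrt\psi\,\xi^\top&\psi\end{pmatrix}.$$
This is the Schur complement decomposition of $\mathcal W_{d+1}(r+1,I)$ [16, Theorem 3.2.10].

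Run the solver on the blocks $Z_aA$. For $a\ge1$, their rows are independent $\mathcal N(0,\Theta^{-1})$ given $\Theta$. The solver is initially given $A^\top G_0A=\operatorname{diag}(I_d,\psi_0/\psi)$. Since $\psi_0/\psi$ is independent of $\psi$, this matrix is independent of $\Theta$ and the other blocks. So Lemma A.2 applies.

Write the output $\beta_T'$ as $z=(-\beta_T',1)\in V_T$. By invariance, we may take $Az$ to be a multiple of $(-\beta_T^\circ,1)$. As $\Gamma=A^\top A$ and $e^\top A=e^\top/\sqrt\psi$,
$$\vartheta_T\ge\frac{(e^\top Az)^2}{\|Az\|^2}=\frac1{1+\|\beta_T^\circ\|^2}.$$
Jensen's inequality and Lemma A.2 give $\mathbb E\|\beta_T^\circ\|^2\ge d/(\lambda^{-(T+1)}M_T-d)$. Lemma A.1 completes the proof. $\square$

### A.3 Proof of Theorem 4.2

By Lemma A.1, it suffices to show that $1+\mathbb E\|\beta_T^\circ\|^2\to1/\theta_T$. In this subsection, $F$, $K_a$, $\theta_t$ and all ratios of sizes denote their limits. Note that $F=\sum_a\alpha_aK_a$.

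*Step 1: the limiting model.* Consider the full Fock space over $\mathbb R^{J+1}$, with unit vacuum vector $\Omega$. Scale its creation operators $L_a$ so that
$$L_a^*L_b=\alpha_a\delta_{ab}I,\qquad L_a^*\Omega=0,$$
and put
$$C_a=\alpha_aI+L_a,\qquad R_a=I+L_a^*/\alpha_a,\qquad g_a=C_aR_a.$$
Since $\|L_0\|=\sqrt{\alpha_0}<\alpha_0$, the operator $C_0$ is invertible, and $g_0=C_0C_0^*/\alpha_0$ is positive and invertible.

We use three standard facts.

- In the vacuum state, the $g_a$ are freely independent free Poisson variables with rates $\alpha_a$ [18, Lectures 7 and 13].
- For standard Gaussian blocks, the matrices $\bar G_a=G_a/d$ are asymptotically free in probability, with these limits. This follows from the Marchenko–Pastur theorem and orthogonal invariance [17].
- With probability tending to one, $\|\bar G_a\|$ and $\|\bar G_0^{-1}\|$ are bounded by a constant. Each of their moments stays bounded as $d\to\infty$ [19, Theorem II.13; 20, Proposition A.3].

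Let $\pi$ be a word in the $\bar G_a$ and $\bar G_0^{-1}$. By orthogonal invariance, $e^\top\pi e$ differs from the normalized trace of $\pi$ by $o(1)$ in probability. Approximating the inverse uniformly by polynomials, we obtain $e^\top\pi e\to\langle\Omega,\pi(g)\Omega\rangle$ in probability.

Represent each iterate $\gamma$ by $y=(-\gamma,1)$. The first $d$ coordinates of $G_ay$ are $-\nabla f_a(\gamma)$. Each step of either algorithm therefore solves
$$\bar G_0y+v\in\mathbb Re,\qquad e^\top y=1,$$
where $v$ is a linear combination of earlier iterates multiplied by the $\bar G_a$. The unique solution is
$$y=\bar G_0^{-1}(xe-v),\qquad x=\frac{1+e^\top\bar G_0^{-1}v}{e^\top\bar G_0^{-1}e}.$$
By induction, each iterate is a finite combination of vectors $\pi e$ whose coefficients converge in probability. Its norm is bounded by a polynomial in the $\|\bar G_a\|$ and $\|\bar G_0^{-1}\|$, which gives uniform integrability.

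Hence $1+\mathbb E\|\beta_T^\circ\|^2$ converges to the squared norm of the output of the same recursion with $(\bar G_a,e)$ replaced by $(g_a,\Omega)$. We now solve that recursion.

*Step 2: orthogonal increments.* Define vectors $D_0,\dots,D_T$ by
$$\sum_aC_a(K_aD)_t=\Omega,\qquad t=0,\dots,T.\tag{10}$$
The coefficient of $D_t$ is the invertible operator $C_0/(\alpha_0-1)$, so they are well defined. With $y=FD$, equation (10) reads
$$y_t=\Omega-\sum_aL_a(K_aD)_t.\tag{11}$$
Thus $\langle\Omega,y_t\rangle=1$, and (3) gives $\langle\Omega,D_s\rangle=\Delta_s$.

The terms on the right of (11) are mutually orthogonal. The Gram matrix $\mathsf Q=(\langle D_s,D_{s'}\rangle)$ therefore satisfies
$$F\mathsf QF^\top-\sum_a\alpha_aK_a\mathsf QK_a^\top=\mathbf 1\mathbf 1^\top.\tag{12}$$
Entry $(t,t')$ of (12) involves only the $\mathsf Q_{ss'}$ with $s\le t$ and $s'\le t'$, and the coefficient of $\mathsf Q_{tt'}$ is $\alpha_0/(\alpha_0-1)$. So (12) has a unique solution.

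For $s\le t'\le t$, the inclusion $\mathcal A_{s,t'}\subseteq\mathcal A_{s,t}$ gives
$$\sum_a\alpha_a(K_a)_{ts}(K_a)_{t's}=(F_{ts}-1)F_{t's}.$$
If we substitute $\operatorname{diag}(\Delta_s)$ for $\mathsf Q$, entry $(t,t')$ on the left of (12) becomes $\sum_sF_{t's}\Delta_s=1$. Hence $\mathsf Q=\operatorname{diag}(\Delta_s)$, and $p_t=D_0+\dots+D_t$ satisfies
$$\|p_t/\theta_t\|^2=1/\theta_t.\tag{13}$$

*Step 3: Algorithm 2.* Applying $R_a$ to (11) gives
$$R_ay=(F-K_a)D.\tag{14}$$
Therefore $K_aD=E_aR_ay$, and (10) becomes $\sum_ag_a(E_ay)_t=\Omega$. Together with $\langle\Omega,y_t\rangle=1$, this identifies the $y_t$ as the iterates of Algorithm 2. Its output is $p_T/\theta_T$, so (13) proves the claim.

*Step 4: Algorithm 1.* Let the schedule be nested. Put $C^{(t)}=\sum_{a\in B_t}C_a$ and $g^{(t)}=\sum_{a\in B_t}g_a$. For $t\ge1$, equation (10) is
$$\frac d{m_t-d}\,C^{(t)}p_{t-1}+\frac d{r-d}\,C_0D_t=\Omega.$$
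All entries of $F-K_0$ on and below the diagonal equal $1$. So (14) gives $R_0y_t=p_t$, and hence $C_0D_t=g_0(y_t-y_{t-1})$.

For $s<t$, nesting implies that $(K_aD)_s=0$ when $a\notin B_t$. By (10) and (14), it follows that $g^{(t)}y_s=C^{(t)}y_s-\Omega$. Since $p_{t-1}$ is a linear combination of these $y_s$,
$$g_0(y_t-y_{t-1})+\frac{r-d}{m_t-d}\,g^{(t)}p_{t-1}\in\mathbb R\Omega.$$
Also, $y=FD$ is equivalent to $p_t=\rho(m_t)p_{t-1}+\theta_0y_t$, with $p_0=\theta_0y_0$. Thus $y_t$ and $p_t/\theta_t$ are the limiting forms of the iterates $\gamma_t$ and $\beta_t$ of
$$\gamma_t=\gamma_{t-1}-\theta_{t-1}\frac{r-d}{m_t-d}\,\hat H^{-1}\sum_{a\in B_t}\nabla f_a(\beta_{t-1}),\qquad\theta_t\beta_t=(\theta_t-\theta_0)\beta_{t-1}+\theta_0\gamma_t,$$
started at $\gamma_0=\beta_0$. The second relation gives
$$\theta_t(\beta_t-\beta_{t-1})=\theta_0(\gamma_t-\gamma_{t-1})+(\theta_{t-1}-\theta_0)(\beta_{t-1}-\beta_{t-2}),$$
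which is Algorithm 1. Again (13) proves the claim. $\square$

### A.4 Proof of Theorem 4.4

Write $\rho_t=\rho(m_t)$. Maximizing $M_T$ is the same as maximizing
$$\theta_T=\theta_0\,(1+\rho_T+\rho_T\rho_{T-1}+\dots+\rho_T\cdots\rho_1).$$
The function $\rho$ is nonnegative and increasing on $[r,N]$. Sorting the sizes in increasing order therefore maximizes each product. So an optimal nested schedule remains optimal when the ordering constraint is dropped.

If $r<m_t\le m_{t+1}<N$, we may move a small amount of work between these two rounds in either direction. The two partial derivatives of $\theta_T$ must then agree. Cancelling the positive factor $\rho_{t+2}\cdots\rho_T$ gives
$$\rho'(m_t)\,\theta_{t-1}\,\rho_{t+1}=\rho'(m_{t+1})\,\theta_t,\qquad\rho'(m)=\frac{d(r-d)}{r(m-d)^2}.$$
This is (5). The final assertion follows from $\theta_t\ge\theta_{t-1}$ and $r>d$. $\square$

### A.5 Proof of Theorem 4.5

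*A limiting problem.* We first minimize $(1-\eta)\sum_{j\ge0}\eta^j/x_j$ subject to $0<x_j\le1$ and $\sum_jx_j\le w$. Put
$$c=(w-s)(1-\sqrt\eta),\qquad x_j^*=\min\{1,\,c\,\eta^{(j-s)/2}\}.$$
The choice of $s$ ensures that $0<c\le1$, and that $c>\sqrt\eta$ if $s\ge1$. Hence $x_j^*=1$ for $j<s$, and $\sum_jx_j^*=w$.

Each $x_j^*$ minimizes $\eta^j/x+\eta^sx/c^2$ on $(0,1]$. Summing over $j$ shows that $x^*$ is optimal, and its value is (6). By the Cauchy–Schwarz inequality,
$$w\,\mathcal P_\eta(w)\ge(1-\eta)\Big(\sum_j\eta^{j/2}\Big)^2=\kappa,$$
with equality when $s=0$. At each point where $s$ jumps, the two expressions (6) agree, so $\mathcal P_\eta$ is continuous.

*Lower bound.* Since $(N-d)/(M_T-d)\ge N/M_T$, it suffices to consider a sequence of schedules along which $N/M_T$ has a finite limit. We have $m_t\ge M_t$ and, by (2), $M_{t-1}\ge\rho(m_t)M_t$. Moreover, $M_0/N\to0$, and $\rho(m)\to\eta$ as $m/d\to\infty$.

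Induction on $j$ now shows that, for every fixed $j$, eventually $T>j$, the ratio $M_{T-j}/N$ stays bounded away from zero, and $\rho(m_{T-j})\to\eta$. Pass to a subsequence on which $m_{T-j}/N\to x_j\in(0,1]$ for all $j$. Unrolling (2) and applying Fatou's lemma, we obtain
$$\sum_jx_j\le w,\qquad\lim\frac N{M_T}\ge(1-\eta)\sum_j\frac{\eta^j}{x_j}\ge\mathcal P_\eta(w).\tag{15}$$

*Upper bound.* Take $x^*$ for a budget $w'<w$, and set
$$m_{T-j}=r+x_j^*(N-r),\qquad T=\Big\lceil\frac{2\log(N/r)}{\log(1/\eta)}\Big\rceil.$$
Then $W\le w'N+Tr\le wN$ for large $N/d$. Since $\rho(m_t)\le\eta$ and $M_{t-1}\le m_t$, formula (2) gives $1/M_t\le\eta/M_{t-1}+(1-\eta)/m_t$. Using $m_{T-j}\ge x_j^*N$, we get
$$N/M_T\le\eta^TN/r+\mathcal P_\eta(w')=\mathcal P_\eta(w')+o(1).$$
In particular $M_T/d\to\infty$, so the same bound holds for $(N-d)/(M_T-d)$. Let $w'\uparrow w$. $\square$

### A.6 Proof of Theorem 4.6

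Draw $\Theta\sim\mathcal W_{d+1}(d+1,I)$, and give $[X,Y]$ independent $\mathcal N(0,\Gamma)$ rows, where $\Gamma=\Theta^{-1}$. Given $\Theta$ and $X$, this is a linear model with Gaussian noise of variance $\sigma^2=1/(e^\top\Theta e)$. The supremum of PE is at least its average under this prior. Multiplication by $S_0$ does not change the law of the data.

Given $G_0$, the law of $\Theta$ is $\mathcal W_{d+1}(r+d+1,(I+G_0)^{-1})$. Thus Lemma A.2 applies conditionally on $G_0$, with $r+d$ in place of $r$.

Let $\Sigma$ be the leading $d\times d$ block of $\Gamma$, and put $\mathcal L=\|\Sigma^{1/2}(\beta_T-\beta)\|^2/\sigma^2$. The vector $z=(-\beta_T,1)$ satisfies $z^\top\Gamma z=\sigma^2(1+\mathcal L)$. Hence $\vartheta_T\ge1/(1+\mathcal L)$, and
$$\mathbb E\,\frac{\mathcal L}{1+\mathcal L}\ge\frac d{M_T^+}-o(1).$$

The matrix $X\Sigma^{-1/2}$ is standard Gaussian. Its smallest singular value is at least $\sqrt N-\sqrt d-d^{1/4}$ on an event $\mathcal E$ of probability $1-o(1)$ [19, Theorem II.13]. The last display remains true with $\mathcal L\mathbf 1_{\mathcal E}$ in place of $\mathcal L$. Jensen's inequality then gives $\mathbb E[\mathcal L\mathbf 1_{\mathcal E}]\ge d/(M_T^+-d)-o(1)$. The first assertion follows from
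$$\|X(\beta_T-\beta)\|^2/\sigma^2\ge(\sqrt N-\sqrt d-d^{1/4})^2\,\mathcal L\,\mathbf 1_{\mathcal E}.$$

For the second assertion, adding $d$ rows to every subproblem leaves the limits $x_j$ in (15) unchanged and replaces $\eta$ by $d/(r+d)$. $\square$
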